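# How Stale Can the E Step Be? Sharp Delay Exponents for the Distributed EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed EM (DEM) algorithm updates its parameter once a $\gamma$-fraction of the workers have reported and reuses old E steps for the rest. Its convergence theory asks of the workers only that each reports infinitely often. We show that this is not enough, and we find how fast a bound $d(t)$ on the age of the E steps may grow with the iteration count $t$. We consider worst-case reporting schedules and smooth models with a coercive log likelihood and a strongly concave M step. The likelihood sequence converges, and all limit points are stationary, in three cases: $d$ is bounded; the likelihood is analytic and $d(t)=O(t^{1/3})$; or its stationary points are nondegenerate and $d(t)=o(t^{1/2})$. Three examples show that boundedness cannot be relaxed in the first case and that neither exponent can be increased. For nondecreasing $d$, one stationary limit point is guaranteed exactly when $\sum_t d(t)^{-2}=\infty$. The examples have at most four stale workers, so they apply to every $\gamma<1$ when the number of workers is large.

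## 1 Introduction

Asynchronous versions of the EM algorithm save time by not waiting for slow processes. The DEM algorithm of Srivastava, DePalma and Liu (2018), abbreviated as SDL, performs its M step with new results from a $\gamma$-fraction of the workers and stored results from the others. The value of $\gamma$ limits how many results are old, but it does not limit how old they are. Our goal is to determine which ages are compatible with convergence.

Theorem 4.1 of SDL states that the likelihood sequence converges whenever the ascent functional of Neal and Hinton (1998) is bounded above. Their Theorem 4.2 states that the parameter sequence converges to a stationary point under conditions modeled on Wu (1983), provided that every worker reports infinitely often. Its proof uses a global convergence theorem that needs strict ascent away from stationary points. A DEM iteration lacks this property, because the entire gradient can come from workers that have not reported. We show that the first theorem and the second part of the other fail as stated.

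Convergence is well understood when every part of the data is visited within a fixed number of iterations; see Gunawardana and Byrne (2005) for incremental EM and Xu and Yin (2017) for nonconvex block methods. Unbounded delays have been handled through convexity (Mishchenko, Iutzeler and Malick, 2020) or through step sizes that depend on the delays (Sun, Hannah and Yin, 2017). Neither device is available for DEM in general. The closest positive results concern quasi-cyclic orders for convex problems, in which the reciprocals of the cycle lengths have a divergent sum (Tseng and Bertsekas, 1987; Tseng, 1990). Our positive theorem combines their Cauchy–Schwarz argument with the Łojasiewicz inequality, used as in Absil, Mahony and Andrews (2005).

There are also classical negative results. Powell (1973) made exact coordinate search cycle without approaching a stationary point, and Boyles (1983) gave a generalized EM sequence whose limit points form a circle. In both cases the objective converges and the length of the delays plays no role. Our smooth example adapts the spiral valley discussed by Absil et al. (2005).

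Our main contribution is a set of examples showing that the tolerable delay depends on the regularity of the likelihood. Smooth models tolerate only bounded delays in the worst case. The critical growth exponent is $1/3$ for analytic models and $1/2$ for models with nondegenerate stationary points. We know of no earlier lower bounds that identify these exponents, either for EM-type algorithms or for block gradient methods.

## 2 Motivating example: a normal mean with incomplete data

Let $x_1,\ldots,x_n$ be independent $N_2(\theta,I)$ vectors, and let $w$ be a small fraction such that $wn$ is an integer. Workers 1 and 2 each hold $wn$ samples for which only the first coordinate is observed. Worker 3 holds $2wn$ samples for which only the second coordinate is observed. For the remaining samples only the length $|x_i|$ is observed, and they are divided in any way among workers $4,\ldots,K$.

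This model is identifiable, and its M step is an average. The samples observed through their lengths pull the iterates toward a circle. The stored results of workers 1–3 add a constant force, and for suitable stored values this force nearly vanishes. The iterates then slide slowly along the circle.

A worker that reports when the iterate is close to its stored value changes almost nothing, yet the small change can reverse the direction of sliding. In this way every worker reports infinitely often while DEM swings forever along an arc near $-\theta^*$, where $\theta^*$ is the true mean. Theorem 2 gives the precise statement.

## 3 Basic setup of DEM with growing delays

All $K$ workers perform their first E step at $\theta_0$. Let $U_t$ be the set of workers that report at iteration $t$, where $|U_t|\ge\gamma K$. Let $\tau_k(t)$ be the index of the iterate used in the latest result of worker $k$, so that $\tau_k(t)=t-1$ for $k\in U_t$. The M step is

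$$\theta_t=\operatorname*{argmax}_\theta\ \sum_{k=1}^K Q_k(\theta\mid\theta_{\tau_k(t)}),$$

where $Q_k$ is the conditional expectation of the complete-data log likelihood on worker $k$. We call the sequence $U_t$ a *schedule* and the workers outside $U_t$ *stale*.

A *delay bound* is a nondecreasing sequence $d(t)$ of positive integers. A schedule *obeys* $d$ if $t-\tau_k(t)\le d(t)$ for every $k$ and all sufficiently large $t$. Classical EM obeys $d\equiv1$.

## 4 Theory of DEM with growing delays

### 4.1 Notation and background

Let $\mathcal L$ be the observed-data log likelihood. Let $D_k(\theta',\theta)$ be the Kullback–Leibler divergence between the conditional laws of the missing data on worker $k$ under $\theta'$ and $\theta$. Up to a constant, the M step maximizes $\mathcal L(\theta)-\sum_kD_k(\theta_{\tau_k(t)},\theta)$. The Neal–Hinton functional along the iterations is

$$F_t=\mathcal L(\theta_t)-\sum_{k=1}^KD_k(\theta_{\tau_k(t)},\theta_t),\qquad F_0=\mathcal L(\theta_0).$$

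We call a model, together with its data, *regular* if the following assumptions hold.

1. The parameter space is $\mathbb R^P$, and $\mathcal L,D_1,\ldots,D_K$ are infinitely differentiable.
2. $\mathcal L(\theta)\to-\infty$ as $|\theta|\to\infty$.
3. The M step objective is strongly concave, uniformly in the stored iterates.

A stationary point of $\mathcal L$ is *nondegenerate* if the Hessian there is nonsingular.

### 4.2 Delays that DEM tolerates

The first theorem replaces the assumption of infinitely many reports by conditions that are sufficient.

**Theorem 1.** *Suppose that the model is regular and the schedule obeys $d$.*

1. *If $\sum_td(t)^{-2}=\infty$, then some limit point of $\theta_t$ is stationary for $\mathcal L$.*
2. *The sequence $\mathcal L(\theta_t)$ converges, and every limit point of $\theta_t$ is stationary, in each of the following cases:*
   - *(a) $d$ is bounded;*
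   - *(b) $\mathcal L$ is real analytic and $d(t)=O(t^{1/3})$;*
   - *(c) every stationary point of $\mathcal L$ is nondegenerate and $d(t)=o(t^{1/2})$.*

   *In these cases $\theta_t$ converges if the stationary points are isolated.*

All proofs are in the supplementary material. The common reason for these results is that moving a unit distance in $d$ iterations raises $F_t$ by at least a constant times $1/d$, while the total rise is finite.

### 4.3 Delays that DEM does not tolerate

The next three theorems show how little Theorem 1 can be improved. In each of them every worker reports infinitely often. The schedules are chosen with knowledge of the data and the starting value.

**Theorem 2.** *Consider the model of Section 2, where both coordinates of $\theta^*$ are nonzero. There are $w_0>0$ and a nonempty open set $\mathcal O$ such that, for every rational $w\in(0,w_0)$, the following statements hold with probability tending to one as $n\to\infty$.*

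1. *The model is regular, $\mathcal L$ is real analytic, and all its stationary points are nondegenerate.*
2. *For every $\theta_0\in\mathcal O$ and every delay bound with $\sum_td(t)^{-2}<\infty$, there is a schedule obeying $d$, with only workers 1–3 ever stale, for which the limit points of $\theta_t$ form an arc of positive length. No point of the arc is stationary, and $\mathcal L(\theta_t)$ does not converge.*

The condition in part 1 of Theorem 1 is therefore necessary, and the exponent $1/2$ in case (c) is optimal. For example, delays of order $\sqrt{t\log t}$ guarantee a stationary limit point, whereas delays of order $\sqrt t\log t$ do not.

This example contradicts the convergence of the likelihood asserted in SDL's Theorem 4.1. It also satisfies their Assumptions 1–6, with their set of densities taken to be the products of the model's conditional densities. The stationary points are finite in number, and the successive changes in the parameter and in the stored densities tend to zero. Part 2 of their Theorem 4.2 thus fails as well.

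Degenerate stationary points lower the tolerance.

**Theorem 3.** *For every $\alpha>1/3$ and $K\ge5$, there are a regular model with real analytic $\mathcal L$, a starting value, and a schedule obeying $d(t)=\lceil t^\alpha\rceil$, with only four workers ever stale, such that $\mathcal L(\theta_t)$ does not converge and $\theta_t$ has a nonstationary limit point.*

The exponent has a simple origin. Suppose that a rise of about $1/d$ is left in $F_t$, which is enough for one long excursion. Near a very flat stationary point, the gradient is then also of size about $1/d$. Well-timed reports let every worker take part in each round of $d$ iterations while $F_t$ rises by only $d^{-3}$ per round. DEM can therefore wait for about $d^2$ rounds, or $d^3$ iterations, and still make an excursion.

Without analyticity, no growth is safe.

**Theorem 4.** *For every unbounded delay bound $d$ and $K\ge2$, there are a regular model, a starting value, and a schedule obeying $d$, with only one worker ever stale, such that $\mathcal L(\theta_t)$ does not converge and $\theta_t$ has a nonstationary limit point.*

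## 5 Discussion

Raising $\gamma$ cannot replace control of the delays, since the examples allow $\gamma=1-4/K$. A simple remedy is for the manager to wait also for any worker whose result has reached a prescribed age. Theorem 1 says how fast this age may grow.

Our lower bounds concern worst-case schedules and do not imply failure when the reports are random and independent of the data. Theorem 2 stores the samples by type. Its proof also applies with one sample per worker, where the partition is immaterial and $\gamma=1-4w$, but it does not cover random partitions into large subsets. The models in Theorems 3 and 4 are built for the purpose.

The exponents are exact, but two boundary regimes remain open for the convergence of $\mathcal L(\theta_t)$. They are represented by $d(t)\asymp t^{1/3}\log t$ for analytic models and $d(t)\asymp t^{1/2}$ for nondegenerate ones.

## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005), Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* 16, 531–547.

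Boyles, R. A. (1983), On the convergence of the EM algorithm, *J. R. Stat. Soc. B* 45, 47–50.

Gunawardana, A. and Byrne, W. (2005), Convergence theorems for generalized alternating minimization procedures, *J. Mach. Learn. Res.* 6, 2049–2073.

Mishchenko, K., Iutzeler, F. and Malick, J. (2020), A distributed flexible delay-tolerant proximal gradient algorithm, *SIAM J. Optim.* 30, 933–959.

Neal, R. M. and Hinton, G. E. (1998), A view of the EM algorithm that justifies incremental, sparse, and other variants, in *Learning in Graphical Models*, 355–368.

Powell, M. J. D. (1973), On search directions for minimization algorithms, *Math. Program.* 4, 193–201.

Srivastava, S., DePalma, G. and Liu, C. (2018), An asynchronous distributed expectation maximization algorithm for massive data: the DEM algorithm, arXiv:1806.07533.

Sun, T., Hannah, R. and Yin, W. (2017), Asynchronous coordinate descent under more realistic assumptions, *Advances in Neural Information Processing Systems* 30.

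Tseng, P. (1990), Successive projection under a quasi-cyclic order, Report LIDS-P-1938, MIT.

Tseng, P. and Bertsekas, D. P. (1987), Relaxation methods for problems with strictly convex separable costs and linear constraints, *Math. Program.* 38, 303–321.

Watson, G. S. (1983), *Statistics on Spheres*, Wiley.

Wu, C. F. J. (1983), On the convergence properties of the EM algorithm, *Ann. Statist.* 11, 95–103.

Xu, Y. and Yin, W. (2017), A globally convergent algorithm for nonconvex optimization based on block coordinate update, *J. Sci. Comput.* 72, 700–734.

---

# Supplementary Material

## S1 Proof of Theorem 1

A report replaces one divergence in $F_t$ by zero, and Assumption 3 bounds the gain of the M step from below. Hence $F_t-F_{t-1}\ge c|\theta_t-\theta_{t-1}|^2$. Since $\mathcal L(\theta_t)\ge F_t\ge F_0$, the iterates stay in a compact set and $F_t$ increases to a limit $\hat F$. Put $F_t=F_0$ for $t<0$, and define

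$$e_t=\hat F-F_t,\qquad r_t=\max_k|\theta_t-\theta_{\tau_k(t)}|.$$

Each $D_k$ vanishes on the diagonal together with its gradient. The first-order condition of the M step and Taylor's theorem give

$$|\nabla\mathcal L(\theta_t)|\le Cr_t,\qquad 0\le\mathcal L(\theta_t)-F_t\le Cr_t^2. \tag{1}$$

For large $t$, the Cauchy–Schwarz inequality gives

$$r_t^2\le C\,d(t)\{e_{t-d(t)}-e_t\}. \tag{2}$$

*Part 1.* Suppose that no limit point is stationary. By (1), $r_t$ is bounded away from zero for large $t$, so $e_{t-d(t)}-e_t\ge c/d(t)$ for all $t$ beyond some $t_0$. Let $t_{i+1}$ be the least $t$ with $t-d(t)\ge t_i$. If there is none, put $t_{i+1}=\infty$ and stop.

The windows $(t_i-d(t_i),t_i]$ are disjoint, so $\sum_i1/d(t_i)<\infty$. For $t_i\le t<t_{i+1}$ we have $d(t)\ge\max\{d(t_i),t-t_i\}$. The sum of $d(t)^{-2}$ over this range is therefore at most $3/d(t_i)$, and $\sum_td(t)^{-2}<\infty$.

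*Part 2.* By (1), it suffices to prove that $r_t\to0$. In case (a) this follows from (2).

The Łojasiewicz inequality states that near any point $\bar\theta$, a real analytic function satisfies $|\mathcal L-\mathcal L(\bar\theta)|^\beta\le C|\nabla\mathcal L|$ for some $\beta\in[1/2,1)$; see Absil et al. (2005). In case (c), Taylor's theorem gives this with $\beta=1/2$. By compactness of the level sets, in both cases

$$|\mathcal L-\hat F|^\beta\le C|\nabla\mathcal L|$$

wherever $|\mathcal L-\hat F|$ is small enough.

For large $t$ and small $r_t$, (1) now yields $e_t\le Cr_t^{1/\beta}+Cr_t^2$, and so $e_t^{2\beta}\le Cr_t^2$. The last inequality is trivial when $r_t$ is not small. Combine it with (2) at the times $T+d(2T),T+2d(2T),\ldots$ up to $2T$. Summing over these times gives, for large $T$,

$$e_{2T}^{2\beta}\le C\,\frac{d(2T)^2}{T}\,e_T. \tag{3}$$

In case (b), put $a_T=T^{1/3}e_T$. Then $a_{2T}^{2\beta}\le CT^{-(2-2\beta)/3}a_T$, which implies $a_{2T}\le o(1)(1+a_T)$. In case (c), put $a_T=T^{1/2}e_T$, so that $a_{2T}\le o(1)a_T$.

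In both cases $a_T\to0$ along powers of two, and hence along all $T$ because $e_T$ is monotone. By (2), $r_t^2\le Cd(t)e_{\lfloor t/2\rfloor}\to0$.

Finally, a bounded sequence whose steps tend to zero has a connected set of limit points. This proves the last assertion. ∎

## S2 Proof of Theorem 2

By symmetry, assume that $\theta^*=(a,b)$ with $a,b>0$, and put $R=|\theta^*|$. The constants $c$ and $C$ depend only on $\theta^*$. We write $o(1)$ for a quantity that is made as small as required, on an event of probability tending to one, by choosing $w_0$ and $\mathcal O$ small and then letting $n\to\infty$.

*The iteration.* Let $A=I_1/I_0$ be the ratio of modified Bessel functions. It is odd, bounded, increasing, and strictly concave on $(0,\infty)$ (Watson, 1983). Given $|x_i|=R_i$, the direction of $x_i$ has a von Mises law, and the conditional mean of $x_i$ is $R_iA(R_i|\theta|)\theta/|\theta|$. Define

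$$\mu(r)=n^{-1}\sum R_iA(R_ir),$$

where the sum is over the samples observed through their lengths. Let $z=(z_1,z_2)$ contain the means of the observed first and second coordinates.

Let workers $4,\ldots,K$ always report, and let $\theta^{(k)}$ be the iterate stored by worker $k$. Then

$$\theta_{t+1}=\mu(|\theta_t|)\frac{\theta_t}{|\theta_t|}+w\xi,\qquad
\xi=\Big(2\{\theta^{(3)}_1+z_1\},\ \theta^{(1)}_2+\theta^{(2)}_2+2z_2\Big). \tag{4}$$

By the law of large numbers, $z\to\theta^*$ and $\mu\to(1-4w)m$ locally uniformly, where $m(r)=E\{R_iA(R_ir)\}$. The function $m$ is strictly concave on $(0,\infty)$, and $m(R)=R$ by the tower property. Thus $\mu$ has a unique positive fixed point $r_*=R+o(1)$.

By concavity there is $\lambda<1$, depending only on $\theta^*$, with the following property. For $r\ge R/4$, the value $\mu(r)$ lies between $r$ and $r_*$, and $|\mu(r)-r_*|\le\lambda|r-r_*|$.

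*Part 1.* The complete-data log likelihood is a concave quadratic. The function $\log I_0(R_i|\theta|)$ is analytic in $\theta$ and has linear growth, and the conditional laws are Gaussian or von Mises. These facts give regularity and analyticity. The divergences tend to infinity with the stored natural parameters, so the upper level sets of the Neal–Hinton functional are compact, as SDL require.

Put $f(r)=\mu(r)-(1-2w)r$. Then

$$n^{-1}\nabla\mathcal L(\theta)=f(|\theta|)\,\theta/|\theta|+2wz. \tag{5}$$

A stationary point has the form $rz/|z|$, where $r\in\mathbb R$ and $f(r)=-2w|z|$. The Hessian there has eigenvalues $nf(r)/r\ne0$ and $nf'(r)$. The derivative $f'$ vanishes only where $|f(r)|=\max_{r'>0}f(r')$. This maximum is at least $c$, which exceeds $2w|z|$ for small $w$. All stationary points are therefore nondegenerate.

*Motion near the circle.* Put $\rho_t=\big||\theta_t|-r_*\big|$. While $|\theta_t|\ge R/4$, (4) gives

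$$\rho_{t+1}\le\lambda\rho_t+w|\xi|,\qquad|\theta_{t+1}-\theta_t|\le\rho_t+w|\xi|. \tag{6}$$

Let $\nu(\theta)=(\theta_2,-\theta_1)/|\theta|$ be the unit tangent, which points upward in the third quadrant. In one iteration $\theta_t$ turns in the direction $\nu$ through an angle whose tangent is

$$\frac{w\,\xi\cdot\nu(\theta_t)}{\mu(|\theta_t|)+w\,\xi\cdot\theta_t/|\theta_t|}. \tag{7}$$

Call $\theta_2+z_2$ the *height* of $\theta$. Then $\xi_2$ is the sum of the heights stored by workers 1 and 2.

Put $\kappa=a/(4R)$. Fix a positive $H\le\min\{b,R-b\}/10$ so small that $\nu_2\ge3\kappa$ and $|\theta_1+a|\le\kappa b/7$ on the arc

$$\mathcal A=\{|\theta|=R,\ \theta_1<0,\ |\theta_2+b|\le2H\}.$$

Let $p$ be the point of $\mathcal A$ with $p_2=-b-H$, and let $\mathcal O$ be a small disc around $p/2$.

*Preparation.* Workers 1–3 keep $\theta_0$ until time $t_0=\lceil w^{-1/2}\rceil$. By (6) and (7), $\theta_{t_0}=p+o(1)$ and $\rho_{t_0}\le Cw$. Workers 2 and 3 then report at $\theta_{t_0}$.

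Worker 2 now stores a height $-H_0=-H+o(1)$, and worker 1 stores $(b-H)/2+o(1)$. With $\varepsilon_0=b/3$, the following condition holds for $j=0$:

$$\varepsilon_j\le(-1)^j\xi_2\le2\varepsilon_j,\qquad|\xi_1|\le\kappa\varepsilon_j. \tag{8}$$

*Sweeps.* We choose below a nonincreasing sequence with

$$\varepsilon_1=\varepsilon_2=H/100,\qquad\varepsilon_{j+1}\ge\varepsilon_j/2\quad(j\ge1),\qquad\sum_{j\ge1}\varepsilon_j\le H/10. \tag{9}$$

Sweep $j$ begins at time $t_j$ at height $-(-1)^jH_j$, which one of workers 1 and 2 has just stored. Workers 1–3 report only twice in total during the sweep.

- Worker 3 reports at the first iterate at which the first coordinate of $\theta_t+z$ has changed sign.
- The other of workers 1 and 2 reports at the first iterate whose height, multiplied by $(-1)^j$, is at least $H_j-2\varepsilon_{j+1}$. This product defines $H_{j+1}$, and the time defines $t_{j+1}$.

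We verify (8) by induction. While it holds, $\rho_t\le Cw$, and near $\mathcal A$ we have $\kappa\varepsilon_j\le(-1)^j\xi\cdot\nu\le3\varepsilon_j$. By (7), the angle moves monotonically in the required direction at a speed between $cw\varepsilon_j$ and $Cw\varepsilon_j$.

By (9), the heights at both ends of the sweep have absolute value at least $H/2$. The first coordinate of $\theta_t+z$ changes sign at height $o(1)$. Hence worker 3 reports first, and at least $c/(w\varepsilon_j)$ iterations after $t_j$. By (6), the step leading to that report and all later steps of the sweep have length at most $Cw\varepsilon_j$.

The ratio $\varepsilon_{j+1}/\varepsilon_j$ is bounded below by a constant. For small $w_0$, these steps are therefore at most $\kappa\varepsilon_{j+1}/2$. The first report makes $|\xi_1|\le\kappa\varepsilon_{j+1}$, and the second gives

$$H_j-2\varepsilon_{j+1}\le H_{j+1}\le H_j-\varepsilon_{j+1}.$$

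The new value of $\xi_2$ is $(-1)^j(H_{j+1}-H_j)$, so (8) holds for $j+1$. We also obtain

$$c_1/\varepsilon_j\le t_{j+1}-t_j\le c_2/\varepsilon_j, \tag{10}$$

where $c_1$ and $c_2$ depend only on $\theta^*$ and $w$.

*Choice of the speeds.* Put $B=2c_2$. Replacing $d$ by $\max(d,d_0)$ changes only finitely many terms. By taking $d_0$ large, we may assume that $B/d\le H/100$ and $(B^2/c_1)\sum_td(t)^{-2}\le H/200$. For $j\ge2$, define at time $t_j$

$$\varepsilon_{j+1}=\max\{\varepsilon_j/2,\ B/d(t_j)\}.$$

This sequence is nonincreasing. The inequality of arithmetic and geometric means and (10) give

$$\frac B{d(t_j)}\le\frac{\varepsilon_{j-1}}4+\frac{B^2}{\varepsilon_{j-1}d(t_j)^2}\le\frac{\varepsilon_{j-1}}4+\frac{B^2}{c_1}\sum_{t_{j-1}<t\le t_j}d(t)^{-2}.$$

The partial sum $S=\varepsilon_1+\cdots+\varepsilon_{j+1}$ thus satisfies $S\le H/50+3S/4+H/200$, or $S\le H/10$. This uses only completed sweeps, so (9) is available at each step of the induction.

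During sweep $j\ge3$, every delay is at most $t_{j+1}-t_{j-1}\le B/\varepsilon_j\le d(t_{j-1})$. The schedule therefore obeys $d$.

*The limit.* Since $\varepsilon_j\to0$, the distance $\rho_t$, the steps, and the changes in the stored conditional laws tend to zero. Also, $H_j$ decreases to some $H_\infty\ge H/2$. The limit points form the arc of the circle $|\theta|=r_*$ in the third quadrant with heights in $[-H_\infty,H_\infty]$.

On this circle (5) equals $2w(\theta+z)$. The vector $z$ has a density and is independent of $r_*$, so $|z|\ne r_*$ almost surely and no limit point is stationary. Moreover, $\mathcal L(\theta)$ equals a constant plus $2wn\,\theta\cdot z$ on the circle, and this is not constant on any arc. ∎

## S3 A family of models for Theorems 3 and 4

**Lemma.** *Let $G:\mathbb R^P\to\mathbb R$ be smooth, with $\|\nabla^2G\|\le1/2$ and $G(s)\to-\infty$ as $|s|\to\infty$. Divide the coordinates into $J\le K$ blocks. There is a regular model in which DEM has a state $s$, initially $\theta_0$, with the following properties. A report of worker $k\le J$ adds block $k$ of $\nabla G(s)$ to block $k$ of $s$, and other reports have no effect. The M step returns $\theta=s+\nabla G(s)$, and up to an additive constant,*

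$$\mathcal L(\theta)=G(s)+\tfrac12|\nabla G(s)|^2,\qquad\nabla\mathcal L(\theta)=\nabla G(s). \tag{11}$$

*If $G$ is real analytic, so is $\mathcal L$.*

*Proof.* Define $\mathcal L(\theta)=\min_s\{G(s)+|\theta-s|^2/2\}$. The minimizer is the unique solution of $\theta=s+\nabla G(s)$, and it is smooth or analytic in $\theta$ by the inverse function theorem. This gives (11), $\mathcal L\le G$, and

$$\nabla^2\mathcal L=\nabla^2G\,(I+\nabla^2G)^{-1}\preceq I/3.$$

Fix $C>\sup\mathcal L$. Give each worker a normal observation with mean $\{2(C-\mathcal L(\theta))/K\}^{1/2}$, variance one, and observed value zero. Give worker $k\le J$ an independent missing normal vector with identity covariance, whose mean is block $k$ of $\theta$. The log likelihood is then $\mathcal L$ plus a constant.

Let block $k$ of $s$ be block $k$ of the iterate stored by worker $k$. Up to a constant, the M step objective is $\mathcal L(\theta)-|\theta-s|^2/2$. It is uniformly strongly concave and is maximized at $s+\nabla G(s)$. ∎

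## S4 Proof of Theorem 3

Choose an integer $N\ge3$ with $(N+2)/(3N-2)<\alpha$. We use four blocks, $x,u,v\in\mathbb R$ and $y\in\mathbb R^2$. Put $\eta=u-v$ and

$$\Psi=(x+u^Ny_2)\eta+xy_2^2-\frac{u^{N+1}+v^{N+1}}{N+1}-(|y|^2-1)^2-\big\{x^2+u^2+v^2+(|y|^2-1)^2\big\}^{2N}.$$

The last term dominates at infinity, and a constant multiple of its size bounds the first two derivatives of $\Psi$ there. For $C_0>\sup\Psi$ and small $\kappa>0$, the function $G=-\kappa\log(C_0-\Psi)$ is therefore analytic and satisfies the hypotheses of the lemma. We also take $\kappa$ so small that $h=\kappa/C_0\le1/100$.

The schedule updates one block per iteration and proceeds in stages. Let $a>0$ be the value of $u$ at the start of a stage, and put

$$H=a^N,\qquad\varepsilon=H^2,\qquad\varphi=\arg y.$$

A stage starts from a state with

$$|x|\le2\varepsilon,\qquad|\eta|\le a^2,\qquad|\varphi|\le a,\qquad\big||y|-1\big|\le a. \tag{12}$$

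Initially $x=0$, $y=(1,0)$, and $u=v=a$ is sufficiently small. The symbols $O$ and $o$ refer to $a\to0$ with $G$ fixed.

The moves below keep $|x|\le2H$ and $u,v=a+O(a^2)$. While also $\big||y|-1\big|\le a$, we have $\nabla G=h\{1+o(1)\}\nabla\Psi$ with a scalar factor, and

$$\begin{aligned}\partial_x\Psi&=\eta+y_2^2+o(\varepsilon),\\ \partial_u\Psi&=x-H(1-y_2)+o(H),\\ \partial_v\Psi&=-x-H(1+y_2)+o(H).\end{aligned} \tag{13}$$

The gradient in $y$ is a radial restoring term plus a vertical force $f=u^N\eta+2xy_2$. An update of $y$ multiplies $|y|-1$ by $1-8h+o(1)$, up to an error $O(|f|)$. It changes $\varphi$ by $hf\cos\varphi\,\{1+o(1)\}$. Every such update below has $f=O(a^2H)$, so the bound on $|y|-1$ is preserved.

*Excursion.* Keep $x$ fixed and make five moves.

1. Update $v$ until $\eta\ge a^2$.
2. Update $y$ until $\varphi\ge1/2$.
3. Update $u$ until $\eta\le-a^2$.
4. Update $y$ until $\varphi\le0$.
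5. Update $v$ until $\eta\ge\varepsilon$.

Throughout these moves $|y_2|\le1/2$. By (13), each update of $u$ or $v$ lowers that variable by an amount of order $H$. Since $\varepsilon=o(a^2H)$, the force in moves 2 and 4 has the sign of $\eta$ and is of order $a^2H$.

The excursion therefore takes $O(a^{-2}H^{-1})$ iterations and lowers $u$ by an amount of order $a^2$. It ends with

$$y_2=O(a^2H),\qquad\big||y|-1\big|\le a/2,\qquad\varepsilon\le\eta\le\tfrac32hH.$$

*Waiting.* We next make $\lceil a^2/\varepsilon\rceil$ passes, during which we maintain $|y_2|\le aH$ and $\varepsilon\le|\eta|\le\frac32hH$. Under these bounds $\partial_x\Psi=\eta\{1+o(1)\}$.

Consider a pass with $\eta>0$ that starts at $x\le2\varepsilon$. Update $x$ repeatedly, so that it increases by $h\eta\{1+o(1)\}$ each time. Let $\eta^+$ be the value that $\eta$ would have after two updates of $u$ from the current state. By (13),

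$$\eta^+=\eta+2h(x-H)+o(H). \tag{14}$$

Thus $\eta^+<-\varepsilon-4h\eta$ at the start, and $\eta^+>0$ once $x\ge3H/2$. Since $\|\nabla^2G\|\le1/2$, the quantity $\eta^+$ is 2-Lipschitz in $x$. It therefore changes by at most $4h\eta$ per update of $x$.

End the pass with two updates of $u$ as soon as $\eta^+\ge-\varepsilon-4h\eta$. The new value $\eta'$ is negative and satisfies

$$\varepsilon\le|\eta'|\le\varepsilon+4h|\eta|. \tag{15}$$

By (14), the pass ends with $H/5\le x\le H+o(H)$. The next pass is its mirror image, with $x$ decreasing and two updates of $v$ at the end.

By (15), $|\eta|\le2\varepsilon$ in all but the first $O\{\log(1/H)\}$ passes, and the sum of $|\eta|$ over all passes is $O(a^2)$. A pass lowers $u$ or $v$ by $|\eta|+|\eta'|$, so both remain $a+O(a^2)$.

In each pass we also update $y$ once, at the first moment when $|x|\le2|\eta|$. The force at that moment is $O(H|\eta|)$. The total change in $\varphi$ is thus $O(a^2H)$, which confirms that $|y_2|\le aH$.

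Stop the last pass when $|x|\le\varepsilon$. The value of $u$ is then some $a'\in[a-Ca^2,a-ca^2]$, and (12) holds for $a'$. The stages can therefore be repeated forever, and $a\to0$.

*Delays.* Each pass takes $O(H/\varepsilon)=O(1/H)$ iterations, and all but $O\{\log(1/H)\}$ of them take at least $c/H$. A stage therefore lasts at least $ca^2H^{-3}=ca^{2-3N}$ iterations.

Consecutive values of $a$ are comparable, so $t\ge ca^{2-3N}$ throughout every stage after the first. Every block is updated at least once in every $O(a^{-2}H^{-1})=O(a^{-N-2})$ iterations. The delays are thus

$$O\big(t^{(N+2)/(3N-2)}\big)=o(t^\alpha).$$

*The limit.* Along the whole sequence, $G\to-\kappa\log C_0$. At the ends of the stages $\nabla G\to0$, whereas at the ends of move 2, $\partial_xG\to h\sin^2(1/2)>0$. By (11), $\mathcal L(\theta_t)$ has two different limit values and $\theta_t$ has a nonstationary limit point. ∎

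## S5 Proof of Theorem 4

For $u>2\pi$ and $|q|<\pi$, put

$$\Gamma(u,q)=\Big(1+\frac1{u+q}\Big)(\cos u,\sin u).$$

This is a coordinate system around the spiral $\Gamma(u,0)$, which approaches the unit circle. Every derivative of its inverse grows at most polynomially in $u$.

Let $p:\mathbb R\to[0,1]$ be smooth and $2\pi$-periodic, with $p=1$ where $\sin u\ge0$ and $p=0$ where $\sin u\le-3/4$. Let $\delta(u)=\sum_j\delta_j\psi(u-2\pi j)$, where the translates of a compactly supported smooth function $\psi\ge0$ form a partition of unity. The numbers $\delta_j\in(0,1]$ are chosen later. For a small $\kappa>0$, define

$$\sigma(u)=\kappa e^{-u}\{p(u)+\delta(u)\},\qquad V(u)=\Gamma(u+\sigma(u),0)-\Gamma(u,0).$$

Take a smooth cutoff $\chi(u,q)$ with bounded derivatives. Let it be supported in $\{u\ge7,|q|\le1\}$ and equal one near $\{u\ge8,q=0\}$. Define

$$G_0(\Gamma(u,q))=\chi(u,q)\Big\{q\,V(u)\cdot\partial_q\Gamma(u,0)-\int_u^\infty V(r)\cdot\partial_u\Gamma(r,0)\,dr\Big\},$$

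and set $G_0=0$ elsewhere. Differentiating in $u$ and $q$ shows that $\nabla G_0(\Gamma(u,0))=V(u)$ for $u\ge8$.

The right side and each of its derivatives in $(u,q)$ are $O(\kappa e^{-u})$, uniformly in the choice of the $\delta_j$. Hence $G_0$ is smooth on $\mathbb R^2$, including on the unit circle, and its Hessian is $O(\kappa)$.

Choose a smooth compactly supported $f$ with $f(y)=0$ for $y_2\le0$ and $f(0,1)=1$. Choose a smooth $g\ge0$ that vanishes for $|y|\le2$ and equals $|y|^2$ for large $|y|$. For sufficiently small $\kappa$, chosen independently of the $\delta_j$, the lemma applies to

$$G(x,y)=G_0(y)+\kappa\{f(y)\sin x-x^2-g(y)\}.$$

Start at $x=0$ and $y=\Gamma(8,0)$. Update $y$ at every iteration, and update $x$ exactly when $y_2\le0$. Since $\partial_xG(0,y)=\kappa f(y)$, the variable $x$ stays at zero. The variable $y$ follows the spiral according to $u\mapsto u+\sigma(u)$, and $u\to\infty$ because $\sigma$ is positive and continuous.

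On turn $j$, the worker holding $x$ is silent only while $2\pi j<u<2\pi j+\pi$. Its delay is then at most

$$T_j=2+\pi e^{2\pi(j+1)}/\kappa,$$

whatever the $\delta_j$ are. Before this interval, $u$ crosses an interval on which $p=0$. That crossing takes arbitrarily long if the nearby $\delta_i$ are small enough. Since $d$ is unbounded and nondecreasing, we can choose the $\delta_i$ so that $d(t)\ge T_j$ when the $j$th silence begins, for every $j\ge2$. The schedule then obeys $d$.

Along the sequence, $G\to0$ and $\nabla_yG\to0$, and $y$ accumulates at every point of the unit circle. By (11), $\mathcal L(\theta_t)$ has both $0$ and $\kappa^2/2$ as limit values. The limit point corresponding to $y=(0,1)$ is not stationary. ∎
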